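# A Deterministic Two-Pass Algorithm for Minimum Cuts of Simple Graphs in Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi and Dudeja [SOSA'21] showed that two passes and $O(n\log n)$ bits suffice to find an exact global minimum cut of a simple graph with high constant probability. Both bounds are now known to be optimal.

We show that randomness is unnecessary. For simple unweighted graphs in insertion-only streams, we give a deterministic algorithm with the same two passes and $O(n\log n)$ bits. It also outputs a representation of all minimum cuts. The space bound includes all working memory, but the algorithm uses exhaustive search and is not polynomial-time.

## 1 Introduction

A global minimum cut of a graph $G=(V,E)$ is a bipartition of $V$ crossed by as few edges as possible. In this paper $G$ is simple and unweighted, has $n$ vertices, and arrives as a stream of edge insertions in an arbitrary order.

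One pass requires $\Omega(n^2)$ bits [15]. The cut-query algorithm of Rubinstein, Schramm, and Weinberg [14] leads to a two-pass algorithm with $n\cdot\mathrm{polylog}(n)$ bits. Assadi and Dudeja [2] lowered this to $O(n\log n)$ bits using the random 2-out contractions of [7]. Zhang [16, Corollary 6.3] recently proved that every constant-pass algorithm needs $\Omega(n\log n)$ bits, even with constant error.

Subsequent work sought to weaken the role of randomness. Agarwala and Varma [1] and Kenneth-Mordoch [11] gave pseudo-deterministic algorithms, the latter matching the passes and space of [2]. These are still randomized and can fail, and [11] reports that no deterministic algorithm with $o(n^2)$ space is known. Standard tools do give a deterministic semi-streaming algorithm: maintain the sparsifier of [3] by merge-and-reduce, and proceed as in [14]. With the usual analysis this costs $O(n\log^4 n)$ bits. The sparsifier of [6] needs only $n\log n\cdot\mathrm{poly}(\log\log n)$ bits, but it is randomized.

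**Our Results.** We derandomize the main theorem of [2] with no asymptotic loss in space and no extra pass. Call a cut *non-singleton* if both sides have at least two vertices.

**Theorem 1.** *There is a deterministic algorithm that, given a simple unweighted $n$-vertex graph in an insertion-only stream, finds a minimum cut and its value $\lambda$ in two passes and $O(n\log n)$ bits, with no restriction on running time.*

*It also outputs a partition $\mathcal P$ of $V$ and a set $E'$ of $O(n)$ edges. A non-singleton cut is minimum if and only if it splits no part of $\mathcal P$ and is crossed by exactly $\lambda$ edges of $E'$.*

The singleton minimum cuts can be read from the degrees. With [16], Theorem 1 shows that for every constant number $p\ge2$ of passes, the deterministic and randomized space complexities are both $\Theta(n\log n)$.

Our second pass is that of [2], which builds the certificate of Nagamochi and Ibaraki [13]. The contraction between the passes follows the splitting and shaving arguments of [10, 14]. The first pass is new. Its familiar ingredients are Karger's edge sampling [8], merge-and-reduce, recursive splitting along sparse cuts, the Boyer–Moore majority vote [5], and the compact encoding of graphs with small separators [4].

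**Perspective: Compress or Expand.** Merge-and-reduce holds more than $O(n)$ edges, which seems to rule it out here. However, if these edges fall into small pieces, each needs only $O(\log\log n)$ bits. If they do not, they contain a large expander, whose vertex set we can record while forgetting its edges. This does not produce a sparsifier of $G$, but it retains enough to decide which vertices can be contracted.

## 2 A Deterministic Algorithm for Minimum Cut

Let $\delta$ be the minimum degree of $G$, which is unknown until the first pass ends. Set
$$\rho=\lceil\log_2 n\rceil,\qquad \varepsilon=10^{-3},\qquad \Delta=\rho^{130}.$$
We assume $n$ exceeds a sufficiently large constant.

For a weighted graph $F$, let $|F|$ be its total weight and $\partial_F(S)$ the weight of the cut $S$. Let $\mathrm{cr}_F(v,S)$ be the weight of the crossing edges at $v$. Then
$$2\,\mathrm{cr}_F(v,S)=\deg_F(v)+\partial_F(S)-\partial_F(S\triangle\{v\}).\tag{1}$$
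For a vertex set $X$, let $f_X(S)=\min(|X\cap S|,|X\setminus S|)$ be the size of its *minority*. Disjoint sets $A_i\subseteq X$ satisfy $\sum_i f_{A_i}\le f_X$.

A *target cut* is a non-singleton minimum cut $S$ of $G$. Moving one vertex across $S$ cannot make it smaller, so
$$\partial_G(S)\le\delta\qquad\text{and}\qquad \mathrm{cr}_G(v,S)\le \deg_G(v)/2\ \text{ for all }v.\tag{2}$$

The first pass replaces $G$ by the following object.

**Definition 2.1.** *A* surrogate *consists of numbers $d_v\ge\delta$ for $v\in V$ and a weighted graph $Q$ on $V\cup Y$. The nodes in $Y$ are* hubs, *and $v\in V$ is* regular *if $\deg_Q(v)\ge0.9d_v$. We require:*

- *(S1) There are $O(n/\delta)$ hubs and irregular vertices, and $\deg_Q(v)\le1.1d_v$ for all $v\in V$.*
- *(S2) Every target cut extends to a cut $S$ of $Q$ with $\partial_Q(S)\le6\delta$ and $\mathrm{cr}_Q(v,S)\le0.6d_v$ for all $v\in V$.*
- *(S3) The weight between $v\in V$ and any other vertex of $V$ is at most $d_v/4000$.*
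- *(S4) Among any disjoint sets of regular vertices, each of size more than $400$, all but $O(n/\delta)$ have cut weight at least $64\delta$ in $Q$.*

*We have* access *to the surrogate if we can compute $Y$, all $d_v$ and $\deg_Q(v)$, and a $(1\pm\varepsilon)$-estimate of any cut of $Q$.*

> **Algorithm 1.** Deterministic minimum cut.
>
> - **First pass:** Count the degrees and run both algorithms of Lemma 2.2.
> - **Between the passes:** If $\delta<4000$, let $\mathcal P$ consist of singletons. Otherwise compute $\mathcal P$ by Lemma 2.3 from the surrogate that applies to $\delta$.
> - **Second pass:** Contract the parts of $\mathcal P$ and maintain $\delta+1$ forests. Put each edge in the first forest where it closes no cycle, if there is one. Let $E'$ be the union of the forests. Return the smaller of a minimum cut of $E'$ on the contracted vertices and a singleton cut of value $\delta$.

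**Lemma 2.2.** *There are two deterministic one-pass algorithms, each using $O(n\log n)$ bits on every simple graph, that give access to a surrogate when (i) $4000\le\delta\le\Delta$, and (ii) $\delta>\Delta$, respectively.*

**Lemma 2.3.** *Given access to a surrogate, one can compute in $O(n\log n)$ bits a partition of $V$ into $O(n/\delta)$ parts, none of which is split by a target cut.*

*Proof of Theorem 1.* By the lemmas, all target cuts survive the contraction, and the forests contain $O(n)$ edges. If an edge crossing a cut of the contracted graph is rejected, every forest already crosses that cut. So each such cut keeps either all its edges or at least $\delta+1$ of them. Since $\lambda\le\delta$, both assertions follow. ∎

### Between the Passes: Proof of Lemma 2.3

Estimate $\mathrm{cr}_Q(v,S)$ using (1). If $\partial_Q(S)\le8\delta$, the error is at most $\frac\varepsilon2(16\delta+1.1d_v)\le0.01d_v$.

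Call a cut of $Q$ *plausible* if its estimated weight is at most $7\delta$ and its estimated crossing weight at each $v\in V$ is at most $0.65d_v$. By (S2), every target cut has a plausible extension. Conversely, a plausible cut has weight at most $8\delta$, and every regular $v$ sends weight at least $0.2d_v$ to its own side. All cuts of $Q$ can be enumerated in $O(n)$ bits.

Call a set *minor* if it consists of at most $400$ regular vertices. Start with the single part $V\cup Y$. While a plausible cut divides a part into two sets, neither of them minor, perform that division.

Suppose this ends with $p$ parts. Their cut weights sum to at most $16\delta p$, so at most $p/4$ have cut weight $64\delta$ or more. By (S1) and (S4), there are $O(n/\delta)$ other parts. Hence $p=O(n/\delta)$.

Call a vertex *loose* if it sends weight at least $\delta/10$ out of its part. There are at most $160p$ loose vertices. If a plausible cut divides a part, one of the two pieces, say $Z$, is minor. Each $v\in Z$ sends at least $0.2d_v$ to its own side, and at most $0.1d_v$ to $Z$ by (S3). So all of $Z$ is loose.

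Making the loose vertices singletons and deleting the hubs gives the partition. ∎

## 3 Data Structures for the First Pass

Throughout, the number of operations is polynomial in $n$. Whenever we need a subgraph, partition, or encoding with stated properties, we take the first one found by exhaustive search. Each candidate has an $O(n\log n)$-bit description and can be checked in that space.

### Forest Indices and Voting

A *forest index* on $N$ nodes records the components of the forests of [13], without their edges. It keeps partitions $\Pi_1,\Pi_2,\dots$, initially into singletons. To insert an edge $xy$, find the first $\Pi_j$ that separates $x$ from $y$ and merge their two parts in it. Each $\Pi_{j+1}$ refines $\Pi_j$, so the parts form a laminar family, which we store in $O(N\log n)$ bits.

**Claim 3.1.** *At most $N\ell$ edges arrive with their endpoints in different parts of $\Pi_\ell$. A cut crossed by fewer than $\ell$ inserted edges splits no part of $\Pi_\ell$.*

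*Proof.* Each such edge causes a merge in one of $\Pi_1,\dots,\Pi_\ell$. A cut that splits a part of $\Pi_\ell$ splits a part of each of these partitions. It is therefore crossed by an edge placed at each of the $\ell$ indices. ∎

A *voting structure* with threshold $\Lambda$ keeps a forest index on at most $N$ *names*. Its *clusters* are the parts of $\Pi_\Lambda$. Each vertex has a pointer to a name and a counter, initially zero. An *item* $(v,a)$, consisting of a vertex and a name, is processed as follows.

1. If the counter of $v$ is zero, set its pointer to $a$.
2. If $a$ is in the cluster of the pointer, increment the counter.
3. Otherwise decrement the counter and insert an edge between $a$ and the pointer. This is a *cancellation*: it cancels the current item and one earlier uncancelled item of $v$.

Thus the counter of $v$ counts its uncancelled items, and their names all lie in the cluster of its pointer.

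**Claim 3.2.** *There are at most $N\Lambda$ cancellations. If a two-coloring of vertices and names makes fewer than $\Lambda$ items bichromatic, then every cluster is monochromatic.*

*Proof.* The first part follows from Claim 3.1. For the second, suppose all clusters have been monochromatic so far. An inserted edge is then bichromatic only if one of its two cancelled items is. So fewer than $\Lambda$ inserted edges are bichromatic, and the clusters stay monochromatic by Claim 3.1. ∎

### The Reducer

The *reducer* is a local form of merge-and-reduce with parameters $\theta$ and $L$. Put $\eta=\varepsilon/(2L)$ and $r=\lceil100\eta^{-2}\ln\theta\rceil$.

It reads an unweighted multigraph $B$ and holds a graph $H$. Each edge of $H$ has a *depth* $j\le L$ and an integer weight in $[1,2^j]$. New edges have depth $0$ and weight $1$. The user may *withdraw* integer amounts of weight from edges at any time, and $W$ denotes the sum of all withdrawals. The *support* of $H$ is its edge set with unit weights.

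A *dense spot* is a subgraph of the support on between $2$ and $\theta$ vertices that is $r$-edge-connected. Its edges must share one depth $j<L$ and one value of $\lceil\log_2(\text{weight})\rceil$. To *halve* it, keep at most $2/3$ of its edges, double their weights, and increment their depths, so that each of its weighted cuts changes by a factor in $1\pm\eta$.

Such a choice exists. Keep each edge independently with probability $1/2$. By Hoeffding's inequality, a cut with $t$ edges fails with probability at most $2e^{-\eta^2t/8}$. For each integer $\alpha\ge1$, at most $\theta^{2\alpha}$ cuts have at most $\alpha r$ edges [9]. Including the event that too many edges are kept, the failure probability is at most
$$\sum_{\alpha\ge1}2\theta^{2\alpha+2}e^{-\eta^2\alpha r/8}+e^{-r/18}<1.$$

**Lemma 3.3.** *After any sequence of insertions, halvings, and withdrawals:*

- *(a) Every cut of $H+W$ is within a factor $1\pm\varepsilon$ of its value in $B$.*
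- *(b) At most $(2/3)^L|B|$ edges have depth $L$.*
- *(c) If there is no dense spot, a set $X$ of at most $\theta$ vertices spans at most $rL^2|X|$ edges of depth below $L$.*
- *(d) Each edge at $v$ has weight at most $\max(1,5\deg_B(v)/r)$.*

*Proof.* (a) Let withdrawn weight retain its depth, and count weight at depth $j$ with coefficient $(1+\eta)^{-j}$. Halving never increases a cut in this measure, so $\partial_{H+W}\le(1+\eta)^L\partial_B$. The coefficient $(1-\eta)^{-j}$ gives the lower bound.

(b) At most $2/3$ of the edges that reach one depth reach the next.

(c) There are at most $L^2$ combinations of depth and weight class. A multigraph with at least $r|X|$ edges on $X$ has an $r$-edge-connected subgraph.

(d) When an edge of weight $w$ at $v$ is doubled, $v$ has $r$ edges of weight above $w/2$. By (a), $rw/2\le(1+\varepsilon)\deg_B(v)$. ∎

**Claim 3.4.** *Let $\theta$ and $2^L$ be polylogarithmic in $n$. Suppose $H$ has $s$ vertices, $m$ edges, no dense spot, and at most $s$ edges of depth $L$. Suppose also that some partition into parts of size at most $\theta$ is crossed by at most $O(s)+m/\rho$ edges. Then $H$ can be stored in $O(s\log n)$ bits.*

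*Proof.* By Lemma 3.3(c), $m\le s\cdot\mathrm{poly}(\log\log n)$, so $O(s)$ edges cross the partition. List the parts and the crossing edges explicitly. List every other edge under its part, giving its depth, its weight, and the positions of its endpoints in that part. This takes $O(\log\log n)$ bits per edge. ∎

We apply Claim 3.4 only after an arrival has been fully processed. During processing, the support is contained in the previous support plus one edge, so the previous encoding can still be used.

A *bundle* is a connected integer-weighted graph $F$ on a set $X$ of at least $\theta$ vertices such that
$$\partial_F(S)\ge\frac{|F|}{\rho^4|X|}\,f_X(S)\quad\text{for all }S.$$
We say $H$ *contains* $F$ if $F\le H$ edgewise. A unit-weight star on $\theta$ vertices is a bundle.

**Claim 3.5.** *If an integer-weighted graph $H$ contains no bundle, then some partition into parts of size below $\theta$ is crossed by weight at most $|H|/\rho$.*

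*Proof.* Assume $|H|>0$, and call a part *big* if its size is at least $\theta$. Start with one part. In round $j=0,\dots,\rho$, let $w_j=2^j|H|/(\rho^4n)$. Repeatedly split a big part $X$ along a cut of $H[X]$ of weight less than $w_jf_X$, until no such cut remains.

Charging each split to its smaller side, round $j$ cuts weight at most $\rho w_j|X|$ inside a part $X$ present at its start. Round $0$ therefore cuts at most $|H|/\rho^3$.

A big part $X$ that survives round $j$ does not induce a bundle, so $w_j|X|<|H[X]|/\rho^4$. Hence the next round cuts at most $2|H|/\rho^3$, and no big part survives round $\rho$. The total is at most $2(\rho+1)|H|/\rho^3\le|H|/\rho$. ∎

### The Tower

The tower is an analogue of the forest index in which the inserted objects are large vertex sets. Its merging rule is inspired by the rigid components of sparsity matroids [12].

Fix an integer $T$, and define the *cost* of a set $X$ under a cut $S$ as $g_X(S)=\min(f_X(S),T)$. A family of two or more sets is *mergeable* if, however it is divided into two nonempty subfamilies, their unions share at least $T$ vertices. A family is *closed* if it has no mergeable subfamily. To *close* a family, repeatedly replace a mergeable subfamily by its union.

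**Claim 3.6.**

- *(a) A closed family $X_1,\dots,X_p$ satisfies $\sum_i|X_i|\le|\bigcup_iX_i|+T(p-1)$.*
- *(b) Closing a family does not increase its total cost under any cut.*
- *(c) If $|X\cap A|\ge2T$, then $g_{X\cup A}+g_{X\cap A}\le g_X+g_A$.*

*Proof.* (a) Divide the family into two subfamilies sharing fewer than $T$ vertices, and use induction.

(b) Consider a mergeable family. If all its sets have the same majority side, the minority of the union is no larger than the sum of the minorities. Otherwise divide the family by majority side. Each of the at least $T$ shared vertices is in the minority of some set, so the total cost is at least $T$.

(c) If $g_X=T$, use $g_{X\cup A}\le T$ and $g_{X\cap A}\le g_A$. The case $g_A=T$ is symmetric. Otherwise some vertex of $X\cap A$ is in neither minority, so the majority sides agree. Apply inclusion–exclusion to the vertices on the other side. ∎

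A *tower* has levels $1,2,\dots$, initially empty. Each level is a closed family of sets, called *bodies*. To insert a set $A$ of size $4T$, put $A_1=A$ and do the following for $j=1,2,\dots$:

- If a body $X$ of level $j$ has $|X\cap A_j|\ge3T$, set $A_{j+1}=X\cap A_j$, replace $X$ by $X\cup A_j$, and close the level.
- Otherwise add $A_j$ to level $j$, close the level, and *stop*.

At each level visited, the outcome is one body that contains $A_j$ and absorbs some number $p\ge0$ of old bodies. If $p=0$, that body is *born*. All bodies have size at least $3T$.

If every set of a mergeable family lies in a body of some fixed level, then all lie in the same body. Otherwise the containing bodies would be mergeable. It follows inductively that each body of level $j+1$ lies in a unique body of level $j$, its *parent*.

**Lemma 3.7.**

- *(a) Under any cut, the total cost of all bodies is at most $\sum_Af_A$, summed over the inserted sets.*
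- *(b) For each $\ell$, at most $n/T$ bodies are born at level $\ell$, and at most $n\ell/T$ insertions stop at a level up to $\ell$. In every other insertion, at least $3T$ vertices of $A$ were already in a body of level $\ell$.*
- *(c) The tower can be maintained in $O(n\log n)$ bits.*

*Proof.* (a) This follows from Claim 3.6(b) and (c).

(b) Give each level the potential $\sum_X(|X|-2T)$, summed over its bodies. It is at most $n$ by Claim 3.6(a). A visit to level $j$ raises it by:

- $|A_j|-2T\ge T$, if $p=0$;
- $|A_j\setminus X|$, if $p=1$ and $X$ is the absorbed body;
- at least $T(p-1)\ge T$, if $p\ge2$, by Claim 3.6(a) applied to the absorbed bodies.

This bounds the births. Suppose an insertion has $p=1$ at every level it visits. It gains $|A_j|-|A_{j+1}|$ at each level it passes, and more than $|A_j|-3T$ at the level where it stops. The total exceeds $|A|-3T=T$. So every insertion that stops by level $\ell$ raises the potential of the first $\ell$ levels by at least $T$. The last assertion is the condition for passing level $\ell$.

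(c) Parents make the bodies into a forest, and its leaves form a closed family. Indeed, take a mergeable family of leaves, and let $j$ be its smallest level. All its members lie in one body of level $j$. That body is then a leaf with a proper descendant, a contradiction. By Claim 3.6(a), there are at most $n/(2T)$ leaves.

Store the shape of the forest with non-branching paths compressed. For each vertex, list the bodies that contain it but have no child containing it. These lists determine all bodies.

The length of a vertex's list is the number of roots containing it, plus $c-1$ for each body with $c\ge1$ children containing it. Sum this over the vertices, applying Claim 3.6(a) to the roots and to each set of siblings. The total is at most $n+T\cdot(\text{number of leaves})\le2n$.

An insertion changes one level at a time, and each intermediate state is again a tower. A level has total size $O(n)$, so the update also fits in $O(n\log n)$ bits. ∎

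## 4 First Pass: Proof of Lemma 2.2

### Part (i): Small minimum degree

**Proof Strategy:** Only $O(\Delta n)$ edges matter, so a reducer with $L=O(\log\log n)$ suffices. We keep it compressible by withdrawing large expanders. A target cut leaves almost all of such an expander on one side, so a hub can stand in for it.

**Details of the proof.** Let $G'$ consist of the edges that are among the first $2\Delta$ at one of their endpoints, and let $d_v=\deg_{G'}(v)$. Set
$$T=\Delta,\qquad\theta=4\Delta^2,\qquad C=\varepsilon^{-2},$$
and take the least $L$ with $(2/3)^L\cdot2\Delta\le1$.

Feed $G'$ to a reducer and maintain a closed family of sets, which will be the hubs. After each arrival, apply the following rules until neither applies.

1. Halve a dense spot.
2. Find a subgraph $F$ of the support, on a vertex set $X_F$ of size at least $\theta$, with $\partial_F(S)\ge C\min(f_{X_F}(S),\theta)$ for all $S$. Withdraw one unit from each edge of $F$, add $X_F$ to the family, and close the family.

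Also record $a_v=\deg_W(v)$. At the end, $Q$ consists of $H$ together with hub edges. A vertex $v$ that lies in exactly one hub and has $a_v\ge\varepsilon d_v$ is joined to that hub with weight $a_v$.

*Space.* When rule 2 does not apply, any set $X$ of size at least $\theta$ can be split by removing fewer than $C\min(f_X,\theta)$ support edges. Split recursively until all parts have size below $\theta$. The splits whose smaller side has size below $\theta$ remove at most $Cn$ edges in total. There are at most $n/\theta$ other splits, and they also remove at most $Cn$ edges. By Lemma 3.3(b), Claim 3.4 applies with $s=n$.

By Claim 3.6(a), there are at most $2n/\theta$ hubs, their total size is at most $2n$, and at most $n/\Delta$ vertices lie in more than one hub.

Now assume $4000\le\delta\le\Delta$. Then $d_v\ge\delta$, and (2) holds in $G'$ as well, because a vertex that loses an edge has $d_v\ge2\delta$.

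*(S1) and (S3).* By Lemma 3.3(a), $\deg_Q(v)\le(1+\varepsilon)d_v$. Also $\deg_Q(v)\ge(1-2\varepsilon)d_v$ unless $v$ lies in several hubs. This gives (S1). Since $H$ has no parallel edges, Lemma 3.3(d) gives (S3).

*(S2).* Fix a target cut $S$. Since $\partial_W(S)\le2\delta$, the withdrawn graphs satisfy
$$\sum_Ff_{X_F}(S)\le2\varepsilon^2\delta<T.$$
By Claim 3.6(b), each hub has fewer than $T$ minority vertices. It therefore has the same majority side as every $X_F$ inside it. Place the hub on that side.

Suppose the hub edge of $v$ crosses. Then $v$ is in the minority of every $X_F$ containing it, so at most $f_{X_F}(S)$ of its edges in $F$ do not cross. Thus $a_v\le\mathrm{cr}_W(v,S)+2\varepsilon^2\delta$. As $a_v\ge\varepsilon\delta$, we get $a_v\le1.01\,\mathrm{cr}_W(v,S)$.

Consequently $\partial_Q(S)\le2.02\,\partial_{H+W}(S)\le6\delta$. By (1) and Lemma 3.3(a),
$$\mathrm{cr}_Q(v,S)\le1.01\,\mathrm{cr}_{H+W}(v,S)\le1.01\left(\tfrac12+2\varepsilon\right)d_v\le0.6d_v.$$

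*(S4).* At most $10n/\delta$ disjoint sets have size at least $\delta/10$. Let $X$ be a smaller set of more than $400$ regular vertices, and put $D_X=\sum_{v\in X}d_v$. Since $G'$ is simple, $\partial_{G'}(X)\ge0.9D_X$. So twice the weight of $H+W$ inside $X$ is at most
$$(1+\varepsilon)D_X-0.9(1-\varepsilon)D_X\le0.11D_X.$$
Hence $\partial_Q(X)\ge0.79D_X\ge64\delta$. ∎

### Part (ii): Large minimum degree

**Proof Strategy:** We give most vertices a *proxy*, drawn from a small set of names, after seeing only a small fraction of their edges. In any target cut, almost every vertex lies on the side of its proxy. Each vertex then summarizes its later neighbors by voting on their proxies. Few vertices are left with an inadequate summary, so we can afford a sparsifier on them. Because $\delta$ is unknown, we work at all degree scales at once.

**Details of the proof.** The *scales* are the numbers $h=\rho^{130},\rho^{131},\dots$ below $\rho n$. There are at most $\rho$ of them. A scale is *relevant* if $h\ge\delta/\rho$.

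At scale $h$, write $\ell=h/\rho^{10}$. A vertex is *low* if its current degree is at most $\ell$, *high* if its current degree exceeds $\rho^{12}h$, and *middle* otherwise. At any moment, a vertex is middle at no more than $22$ scales.

When an edge arrives, we first update the degrees. All decisions about where to send the edge are made from the state at that moment.

#### Step 1: Covering vertices by bodies

Set $T=\rho^{40}$, $\theta=4T$, and $D=10\theta$. Take the least $L$ with $(2/3)^LD\le1$, so that $2^L\le D^2$.

All scales share one tower, and each scale has its own reducer. At scale $h$, a vertex is *covered* if it lies in a body of level $\ell$. It is *active* if it is middle and not covered.

Feed an edge to the reducer of each scale at which both its endpoints are active. Then, across all scales, repeatedly apply the first applicable rule below.

1. Withdraw entirely an edge with an endpoint that is no longer active at that reducer's scale.
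2. Halve a dense spot.
3. Withdraw a bundle $F$, on a set $X$, contained in a reducer. Choose $\lfloor|X|/\theta\rfloor$ disjoint subsets of $X$ of size $\theta$, and insert each into the tower $\lceil|F|/|X|\rceil$ times.

Finally, restart from empty any reducer whose input $B$ since its last restart satisfies $|B|\ge Ds$. Here $s$ is the current number of active vertices at its scale.

A bundle is connected, so $|F|\ge|X|/2$. The sets $A$ inserted by one application of rule 3 therefore satisfy
$$\sum_A|A|\ge|F|/2\qquad\text{and}\qquad\sum_Af_A(S)\le2\rho^4\,\partial_F(S).\tag{3}$$

**Claim 4.1.** *Step 1 uses $O(n\log n)$ bits. Over the whole stream, $O(n\ell)$ edges are fed to the reducer of scale $h$.*

*Proof.* After an arrival is processed, a nonempty reducer has $|B|<Ds$, and so has at most $s$ edges of depth $L$. Its support contains no bundle. Claims 3.5 and 3.4 give $O(s\log n)$ bits, and the values of $s$ sum to at most $22n$. The tower fits by Lemma 3.7(c).

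Consider a restart. Apply Claim 3.5 to $H$ on the active vertices, and make all other vertices singletons. Since $B$ is simple, at most $\theta s/2\le|B|/20$ of its edges lie inside parts. The weight crossing a partition is half the sum of the cuts of its parts, so Lemma 3.3(a) gives
$$|W|\ge0.95(1-\varepsilon)|B|-(1+\varepsilon)|B|/\rho\ge|B|/2.$$
At most $Dn$ edges follow the last restart. It thus suffices to show that the total weight withdrawn at this scale is $O(n\ell)$.

Stars are bundles, so support degrees never exceed $\theta$. Weighted degrees are then at most $\theta2^L=O(\rho^{120})=O(\ell)$. A vertex ceases to be active at most once, so rule 1 withdraws $O(n\ell)$.

For rule 3, by (3) it suffices to bound the total size of the sets inserted from this scale. By Lemma 3.7(b), those that stop by level $\ell$ have total size at most $4n\ell$. In each of the others, three quarters of the vertices are already covered. Since rule 1 has priority, a covered vertex is inserted only while processing the bundle during which it became covered. That happens at most $\lceil|F|/|X|\rceil=O(\ell)$ times per vertex. ∎

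#### Step 2: Proxies

Fix a scale $h$. Give a fresh name to each body born at level $\ell$. A body that absorbs others inherits one of their names. There are at most $n/T$ names. Proxies are assigned in three ways.

- **Covered middle vertices.** The proxy is the name of a level-$\ell$ body containing the vertex. It is chosen when first needed and then kept.
- **Uncovered middle vertices.** Use a voting structure $\mathsf I$ with threshold $\rho^{29}h$. Suppose an edge $uv$ arrives with both endpoints middle, $u$ covered, and $v$ without a proxy. Feed it the item $(v,\mathrm{proxy}(u))$. When the counter of $v$ reaches $\ell$, its pointer becomes its proxy until it is covered.
- **High vertices.** Keep one forest index on all edges of $G$, and a set of *representative* vertices for each scale. When a high vertex $w$ needs a proxy, use a representative in its part of $\Pi_{2\rho h}$. If there is none, $w$ becomes one.

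There are $O(n/\rho^{11})$ representatives at this scale. To see this, note that a new representative already has at least $\rho^{12}h$ edges. By Claim 3.1, only $O(n/\rho^{11})$ vertices have $\rho^{12}h/2$ or more edges that arrived between different parts of $\Pi_{2\rho h}$. Any other new representative lies in a part of size at least $\rho^{12}h/2$. These parts are disjoint, since parts only merge and each contained no earlier representative.

#### Step 3: Summarizing neighborhoods

View each edge as two arcs. An arc $u\to w$ has *scale* $h$ if the current degree of $u$ is in $(h/\rho,h]$. Arcs with no scale are ignored.

Each scale has two more voting structures: $\mathsf{II}$ with threshold $\rho^{29}h$, and $\mathsf{III}$ with threshold $3\rho h$. All vertices start *unmarked*. An arc $u\to w$ of scale $h$ with $u$ unmarked is handled as follows.

- If $w$ is middle and has a proxy, feed $(u,\mathrm{proxy}(w))$ to $\mathsf{II}$.
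- If $w$ is high, feed $(u,\mathrm{proxy}(w))$ to $\mathsf{III}$.
- Otherwise the arc is *lost*.

An arc whose item is cancelled is also lost. Once $u$ has lost at least $h/\rho^2$ arcs of scale $h$, it becomes *marked* permanently.

Every later arc $u\to w$ from a marked vertex appends $u$ to a *list* belonging to $w$. Let $K=2000$. The graph $\Gamma$ has an edge of weight $1/(2K)$ for each pair of entries at distance at most $K$ in a list.

We store only the last $K$ entries of each list and the exact degrees in $\Gamma$. We feed the edges of $\Gamma$, rescaled to unit weight, to one more reducer, which halves dense spots and makes no withdrawals. It has size parameter $n$ and depth parameter $O(\log n)$, chosen by Lemma 3.3(b) so that no edge reaches the last depth.

**Claim 4.2.** *Only $O(n/\rho^7)$ vertices are marked, and the whole algorithm uses $O(n\log n)$ bits.*

*Proof.* We count the lost arcs of scale $h$. At most $n\ell$ have a low head. By Claim 3.2, each of $\mathsf I,\mathsf{II},\mathsf{III}$ has $O(nh/\rho^{10})=O(n\ell)$ cancellations.

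The remaining lost arcs have a middle head without a proxy. Their tail is also middle, so the edge either enters the reducer of scale $h$ or gives an item of $\mathsf I$. The first case occurs $O(n\ell)$ times by Claim 4.1. So does the second, since counters in $\mathsf I$ never exceed $\ell$.

Thus each scale marks $O(n\ell\rho^2/h)=O(n/\rho^8)$ vertices. By Lemma 3.3(c), the reducer for $\Gamma$ holds $O(\log^5n)$ edges per marked vertex, which is $O(n)$ in total.

The names and representatives of all scales number $O(n)$. A vertex keeps its stored proxy and its state in $\mathsf I$ only at scales where it is middle. It keeps its loss counts and its states in $\mathsf{II},\mathsf{III}$ only for the scale of its latest outgoing arc and the preceding scale. No discarded state receives another item. So each vertex needs $O(\log n)$ bits. ∎

**Claim 4.3.** *Fix a target cut $S$ and a relevant scale $h$. Names can be assigned sides, with representatives on their own sides, so that:*

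- *no cluster of $\mathsf{II}$ or $\mathsf{III}$ is split, nor is any part of $\Pi_{2\rho h}$ in the forest index of $G$;*
- *at most $2\rho^{16}$ vertices ever have a proxy on the opposite side.*

*Proof.* Each edge enters at most $22$ reducers in Step 1. By (3) and Lemmas 3.3(a) and 3.7(a), the final tower has cost at most $44(1+\varepsilon)\rho^4\delta\le\rho^5\delta$. So some level $j\le\ell$ has cost at most $\rho^5\delta/\ell\le\rho^{16}<T$. Let $Z$ be the union of the minorities of its bodies. Then $|Z|\le\rho^{16}$.

The bodies that ever carry a given name form an increasing chain, so they lie in one final body of level $j$. Put the name on the majority side of that body. Every covered middle vertex outside $Z$ then agrees with its proxy.

A vertex receives at most $\rho^{12}h$ edges while it is middle. So $\mathsf I$ has at most $\delta+\rho^{28}h$ bichromatic items, and its clusters are not split by Claim 3.2.

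A vertex that obtains a proxy on the opposite side from $\mathsf I$ has $\ell$ distinct neighbors whose proxies are on that side. It therefore has at least $\ell-|Z|\ge\ell/2$ crossing edges. There are at most $4\delta/\ell\le4\rho^{11}$ such vertices.

It follows that $\mathsf{II}$ has at most $2\delta+2\rho^{28}h<\rho^{29}h$ bichromatic items.

Since $\delta<2\rho h$, Claim 3.1 shows that $S$ splits no part of $\Pi_{2\rho h}$. High vertices thus agree with their proxies, and $\mathsf{III}$ has at most $2\delta<3\rho h$ bichromatic items. Claim 3.2 completes the proof. ∎

#### Step 4: The surrogate

Assume $\delta>\Delta$, and let $d_v=\deg_G(v)$. The last two scales of each vertex $v$ exist and are relevant. At most $d_v/\rho$ of its outgoing arcs precede these scales, and at most $2d_v/\rho$ are lost within them. So its four counters in $\mathsf{II}$ and $\mathsf{III}$, together with its list entries, account for between $(1-3/\rho)d_v$ and $d_v$ arcs.

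At each relevant scale, merge clusters of $\mathsf{III}$ that have representatives in a common part of the final partition $\Pi_{2\rho h}$ of $G$. The resulting sets and the clusters of $\mathsf{II}$ are the candidate hubs.

For each of the four counters of $v$ with value $a\ge\varepsilon d_v$, join $v$ with weight $a$ to the hub containing the corresponding pointer. Discard hubs with no edges. Let $Q$ consist of these edges and $\Gamma$. We have access to $Q$ by Lemma 3.3(a).

*(S1).* Clearly $\deg_Q(v)\le d_v$. A list entry contributes exactly $1$ to the degree in $\Gamma$ unless it is among the first or last $K$ of its list. There are at most $2Kn$ such entries, and an irregular vertex has at least $0.09\delta$ of them. So $O(n/\delta)$ vertices are irregular.

Since $G$ is simple, a retained hub of scale $h$ contains proxies of at least $\varepsilon\max(\delta,h/\rho)$ distinct vertices. The proxies of a vertex lie in at most three hubs of that scale: two from $\mathsf{II}$ and one from $\mathsf{III}$. The number of hubs is therefore at most
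$$\sum_{h\ge\delta/\rho}\frac{3n}{\varepsilon\max(\delta,h/\rho)}=O(n/\delta).$$

*(S2).* Fix a target cut $S$ and place the hubs using Claim 4.3. A crossing hub edge of weight $a\ge\varepsilon\delta$ represents $a$ arcs with distinct heads. At least $a-2\rho^{16}\ge0.99a$ of them cross $S$.

A crossing edge of $\Gamma$ joins two entries of one list, and one of these comes from a crossing arc. Each entry carries weight at most $1$, and there are at most $2\delta$ crossing arcs. Hence $\partial_Q(S)\le1.02\cdot2\delta$.

A vertex $v$ occurs at most once in any list. So a crossing arc of another vertex accounts for crossing weight at most $1/(2K)$ at $v$. By (2),
$$\mathrm{cr}_Q(v,S)\le1.02\,\mathrm{cr}_G(v,S)+\delta/K\le0.6d_v.$$

*(S3).* The vertex $v$ occurs in at most $d_v$ lists. Each contributes at most $1/(2K)=1/4000$ to the weight between $v$ and a given vertex.

*(S4).* For a set $X$, let $R_X$ be the set of lists with a member of $X$ among their last $K$ entries. Over disjoint sets, $\sum_X|R_X|\le Kn$. So all but $O(n/\delta)$ of them have $|R_X|\le\delta/10$.

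Let $X$ be such a set of more than $400$ regular vertices, and fix $X'\subseteq X$ of size $400$. For each $v\in X'$, its hub weight plus its number of entries in lists outside $R_X$ is at least $0.8\delta$. All the hub weight leaves $X$.

Consider a list outside $R_X$ with $t\le400$ entries from $X'$. Each of its last $t$ entries from $X$ is followed by at least $K$ entries, fewer than $400$ of them from $X$. This list therefore contributes at least $t(K-400)/(2K)\ge t/4$ to $\partial_Q(X)$. Altogether,
$$\partial_Q(X)\ge400\cdot0.8\delta/4\ge64\delta.$$

This proves Lemma 2.2 and completes the proof of Theorem 1. ∎

**Remark 4.4.** The searches for expanders, halvings, encodings, and plausible cuts can take exponential time, whereas the randomized algorithm of [2] runs in polynomial time. Our constants are also very large. We leave open whether Theorem 1 can be achieved in polynomial time.
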